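# Wider Probes Are Minimax Optimal for Private Transfer Learning under Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representations learned from public data can greatly reduce the cost of differentially private training. Thaker, Setlur, Wu and Smith explain this in a model where all tasks share a $k$-dimensional subspace. They show that private linear probing attains the $k$-dimensional rate plus the squared subspace error $\gamma^2$. Their analysis requires identical public and private input distributions, and their lower bound covers only algorithms confined to the estimated subspace. We remove both restrictions. We add random directions to the public representation and choose their number privately. For Gaussian private inputs with an arbitrary unknown covariance, this multiplies $\gamma^2$ by a normalized tail sum of the covariance spectrum. A lower bound against all private algorithms, even those that see the raw public data and know the covariance, matches up to absolute constants under explicit nondegeneracy conditions. In the original model the match holds at all sample sizes. Under covariate shift, our risk can be $O(\gamma^4)$ while both ordinary probing and training from scratch suffer $\Omega(\gamma^2)$.

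## 1 Introduction

Differential privacy [1] protects the people whose data train a model, at a cost in accuracy that grows with the dimension. A common remedy is to learn features from public data and train only a linear probe privately. Sensitive data seldom resemble public data, so it is important to know how well this can work under distribution shift.

Thaker et al. [2] study regression tasks in $\mathbb R^d$ whose parameters lie in a common $k$-dimensional subspace. Suppose the public data estimate this subspace with principal angle error $\gamma$. Their main result (Theorem 5.4) is that a private probe trained on $n_2$ samples has excess risk

$$\tilde O\Big(\frac{k}{n_2}+\frac{k^2\log(1/\delta)}{n_2^2\varepsilon^2}\Big)+\gamma^2. \tag{1}$$

With $n_1$ public samples from $t$ diverse tasks they obtain $\gamma^2=\tilde O(dk^2/n_1)$. Niu et al. [3, Corollary 6.2] improve this to $\tilde O(dk/n_1+tdk^2/n_1^2)$, which is the best private transfer guarantee that we know for this model.

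Two questions remain. The lower bound in [2] assumes that the output lies in the estimated subspace, so it does not show that other algorithms must pay $\gamma^2$. Also, both private guarantees take public and private inputs to be $\mathcal N(0,I_d)$, whereas the private feature spectra plotted in [2] decay quickly.

**Our contributions.** We let the private inputs have any unknown covariance $\Sigma$, with eigenvalues $s_1\ge\dots\ge s_d>0$. For diverse tasks, under the conditions of Corollary 4.6, the minimax risk over all private algorithms is, up to absolute constants,

$$\min_{k\le p\le d}\Big\{\frac{p}{n_2}+\frac{p^2}{n_2^2\varepsilon^2}+\Big(\frac{k}{n_1}+\frac{tk^2}{n_1^2}\Big)\sum_{i>p}s_i\Big\}. \tag{2}$$

First, we attain (2) with a probe widened by random directions (Theorem 4.3). It needs no knowledge of $\Sigma$, $k$ or $\gamma$. Taking $\Sigma=I_d$ and $p=k$ recovers (1) without its logarithmic factors.

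Second, we prove the matching lower bound for each fixed $\Sigma$, with no restriction on how the public data are used (Theorem 4.5).

Third, we show that the two kinds of shift lead to different conclusions. Without covariate shift, the better of ordinary probing and training from scratch is optimal (Corollary 4.7). With covariate shift, both can be quadratically worse than the widened probe (Proposition 4.8).

The estimator that is optimal up to constants is not computationally efficient. A polynomial-time version loses only logarithmic factors when $\varepsilon$ is constant and $\delta$ is inverse polynomial (Proposition 4.4).

## 2 Related Work

**Theory of public data in private learning.** The closest works are [2] and [3]. Setlur, Thaker and Ullman [4] prove public-private lower bounds when the two parameters differ by a bounded shift, and find no complementary benefit from the two sources. Corollary 4.7 is a dichotomy in the same spirit for shared subspaces. Kovačević et al. [5] compute the asymptotic risk of weighted ridge regression with privatized auxiliary sources under covariate and model shift. Their model has no shared subspace, and the target data are not protected.

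**Shared representations.** The public model is due to Tripuraneni, Jin and Jordan [6]. Niu et al. [3] identify the two-term rate for subspace estimation. Cai, Chakraborty and Kpotufe [7] remove its dependence on the task condition number in several regimes, using the perturbation theory of Cai and Zhang [8]. We do not claim that rate as new, although we prove the version we need. Randomizing the public task coefficients in the lower bound also follows [3, 7]. The downstream bound in [7] pays $\|\Sigma\|_{\rm op}\gamma^2$ for the representation.

**Random features and covariate shift.** Gaussian sketches capture the leading part of an unknown spectrum. This is the principle behind the range finder of Halko, Martinsson and Tropp [9] and the analysis of sketched regression in [10]. We apply it to the *error* of a pretrained representation. Without privacy, Wu et al. [11] study finetuning under covariate shift, and Chen et al. [12] study how probe width trades bias against variance.

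**Private regression and lower bounds.** Our regression routine is assembled from known ideas:

- regression depth [13, 14], previously used for privacy in [15];
- the restricted exponential mechanism with a volume test [16], applied to regression in [17];
- a comparison across widths in the style of Lepski [18];
- private selection by random dropping, due to Cohen et al. [19], following [20].

Our lower bound combines the van Trees argument [21] with tracing attacks [22, 23]. A combination of this kind appears in [24].

## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. We write $\asymp$ for equality up to such constants, and $\tilde O,\tilde\Omega$ to hide logarithmic factors. The norm $\|\cdot\|$ is Euclidean or operator, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The largest principal angle between two column spaces is $\theta(\hat B,B)$. The columns of $B_\perp$ are an orthonormal basis for the orthogonal complement of $\operatorname{span}B$.

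### 3.1 Differential privacy

**Definition 3.1** ([1]). An algorithm $M$ is $(\varepsilon,\delta)$-DP if, for every value of the public data, all private datasets $\mathcal S,\mathcal S'$ differing in one row, and every event $E$,
$$\Pr[M(\mathcal S)\in E]\le e^\varepsilon\Pr[M(\mathcal S')\in E]+\delta.$$

Throughout, $0<\varepsilon\le1$.

### 3.2 Problem setting: concept shift together with covariate shift

Let $B\in\mathbb R^{d\times k}$ have orthonormal columns. There are $t\ge k$ public tasks with $m\ge2$ samples each, so $n_1=tm$. There are $n=n_2$ private samples. All samples are independent, and

$$\begin{aligned}
\text{public task } j:&\quad x\sim\mathcal N(0,I_d), & y&=x^\top B\alpha_j+\eta,\\
\text{private task}:&\quad x\sim\mathcal N(0,\Sigma), & y&=x^\top w+\sigma\eta,\qquad w=B\alpha_{t+1}.
\end{aligned}$$

Here $\eta\sim\mathcal N(0,1)$ is independent of $x$, $\sigma>0$ and $\Sigma\succ0$. The model of [2] has $\Sigma=I_d$ and $\sigma=1$. As in [3], the public tasks satisfy

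$$\|\alpha_j\|\le1,\qquad \frac1t\sum_{j\le t}\alpha_j\alpha_j^\top\succeq\nu I_k\quad\text{for some }\nu>0. \tag{3}$$

This forces $\nu\le1/k$, and "diverse" means $\nu\asymp1/k$. The excess squared error of $\hat w$ is $\mathcal E(\hat w)=\|\hat w-w\|_\Sigma^2$. Define

$$r(p)=\frac pn+\frac{p^2}{n^2\varepsilon^2},\qquad T_p=\sum_{i>p}s_i,\qquad \omega=\frac1{n_1\nu}+\frac{t}{(n_1\nu)^2},$$

with $s_i=0$ for $i>d$.

For minimax statements we take $\sigma=1$, $\|w\|\le1$ and $\nu\le1/(4k)$. An algorithm *achieves risk $R$* if $\Pr[\mathcal E(\hat w)<R]\ge1/2$ on every such instance satisfying (3). Let $\mathcal R^*(\Sigma)$ be the infimum of the risks achieved by $(\varepsilon,\delta)$-DP algorithms. These algorithms may depend on $\Sigma,k,\nu$ and on the whole public sample. By Markov's inequality, lower bounds on $\mathcal R^*$ also hold for expected risk, up to a factor of two.

## 4 Optimal Private Transfer

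### 4.1 Public subspace oracles

Under covariate shift, the direction of the subspace error matters as well as its size.

**Definition 4.1.** A public estimate $\hat B\in\mathbb R^{d\times k}$ is an *isotropic $(\gamma,\beta)$-oracle* if

1. $\Pr[\tan\theta(\hat B,B)>\gamma]\le\beta$, and
2. the law of $\operatorname{span}\hat B$ is invariant under every orthogonal map that fixes $\operatorname{span}B$ pointwise.

The second condition costs nothing. Given any estimator whose guarantee is uniform in $B$, rotate the public inputs by a Haar orthogonal matrix, run the estimator, and rotate its answer back. The resulting procedure has the same guarantee and is equivariant in law. The public sample is invariant in law under maps fixing $\operatorname{span}B$, so condition 2 follows. Note also that $\tan\theta\le2\sin\theta$ when $\sin\theta\le1/2$.

For a concrete oracle, let $(X_j,y_j)$ be the data of task $j$. Let $\hat b_1,\hat b_2,\dots$ be the ordered left singular vectors of the $d\times t$ matrix $Z$ with columns $X_j^\top y_j/\|y_j\|$.

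**Lemma 4.2** (cf. [3, 7, 8]). *Let $u\ge1$ and $n_1\nu\ge C\sqrt{(d+u)(t+u)}$. Then $[\hat b_1,\dots,\hat b_k]$ is an isotropic $(\gamma,Ce^{-u})$-oracle with $\gamma^2=C(d+u)\omega$.*

### 4.2 Private transfer with a widened probe

**Algorithm.** Take ordered public directions $\hat b_1,\hat b_2,\dots$ and independent vectors $g_1,g_2,\ldots\sim\mathcal N(0,I_d)$. Define the nested spaces
$$V_q=\operatorname{span}\{\hat b_i,\ g_i:\ i\le q\},$$
omitting $\hat b_i$ once the public list ends. A probe $a\in V_q$ is judged by how well a feature in $V_q$ predicts the signs of its residuals:
$$F(a,v)=\frac1n\sum_{l=1}^n\operatorname{sgn}(y_l-x_l^\top a)\operatorname{sgn}(x_l^\top v),\qquad D_q(a)=\max_{v\in V_q}F(a,v).$$
We set $\operatorname{sgn}0=0$, so $D_q\ge0$. Let $\operatorname{vol}_q(h)$ be the Lebesgue measure in $V_q$ of $\{D_q\le h\}$. Let $\kappa_q$ be the number of integers $j\ge0$ with
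$$0<\operatorname{vol}_q(1/4+2j/n)\le32^{2q}\operatorname{vol}_q(1/8-2j/n)<\infty. \tag{4}$$

Fix a large absolute constant $K$, and then a small absolute constant $c_1$. For an integer confidence parameter $u\ge1$, put
$$\varepsilon_0=\frac{\varepsilon}{12},\qquad \lambda=\frac{n\varepsilon_0}2,\qquad \rho_q=K\Big(\sqrt{\frac{q+u}n}+\frac{q+u}{n\varepsilon}\Big).$$
A *width* is a power of two $q\le c_1n\varepsilon$, and $Q$ is the largest width.

> **Algorithm 1 (widened probe).**
>
> 1. For each width $q$, generate $\lceil e^u\rceil$ independent candidates as follows.
>    - *Test.* If $\kappa_q=0$ or $\kappa_q+\mathrm{Lap}(1/\varepsilon_0)<n/64$, the candidate is $\bot$.
>    - *Fit.* Otherwise draw $a\in V_q$ with density proportional to $e^{-\lambda D_q(a)}\mathbf 1\{D_q(a)\le1/4\}$.
>    - *Score.* Give $a$ the score $G=\max_{q'\ge q}\{D_{q'}(a)-\rho_{q'}\}+3\rho_q+\mathrm{Lap}(1/\lambda)$, where $q'$ ranges over widths.
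> 2. Draw $\tau$ uniformly from $[0,1]$. Retain each candidate independently with probability $\tau$.
> 3. Among the retained candidates other than $\bot$, output the one with the smallest score. If there is none, output $0$.

**Theorem 4.3** (private transfer upper bound). *Suppose $n\varepsilon\ge C(u+\log(1/\delta))$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP. If $[\hat b_1,\dots,\hat b_k]$ is an isotropic $(\gamma,\beta)$-oracle, then for every $\Sigma\succ0$ and $\sigma>0$, with probability at least $1-\beta-Ce^{-u}$,*
$$\mathcal E(\hat w)\le C\min_{k\le p\le cn\varepsilon}\Big\{\sigma^2\,r(p+u)+\gamma^2\|w\|^2\,\frac{T_p}{d}\Big\}. \tag{5}$$
*When it is known that $\Sigma=I_d$, $\sigma=1$ and $\|w\|\le1$, an $(\varepsilon,0)$-DP variant satisfies (5) whenever $n\varepsilon\ge Cu$.*

*Proof sketch.* The public subspace contains a vector $w+\xi$, where $\xi$ has variance about $\gamma^2\|w\|^2/d$ per direction. A combination of $O(p+u)$ random vectors cancels $\xi$ on the leading eigendirections of $\Sigma$. It increases the variance in the other directions by only a constant factor. The learner need not know these eigendirections, because regression finds the combination. Selecting the width costs only another constant factor. The full proof is in Appendix B.2.

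**Discussion.** At $p=k$, the second term of (5) is already at most $\gamma^2\|w\|^2s_{k+1}$. Unlike the last term of (1), it can be reduced further by using more private data. The theorem also allows $\gamma\gg1$. For diverse tasks and constant $u$, Lemma 4.2 needs only $n_1\ge Ck\sqrt{dt}$. When $t\ll d$, this is far below the order $dk$ samples needed to estimate the subspace.

The same features can be used with an efficient regression routine.

**Proposition 4.4** (polynomial time). *Let $\sigma=1$, $\|w\|\le1$, $\varepsilon<1$ and $0<\delta\le\varepsilon/10$, and take the oracle of Theorem 4.3. There is a polynomial-time $(\varepsilon,\delta)$-DP algorithm, not given $\Sigma$, $k$ or $\gamma$, with the following guarantee. For every $p\ge k$ with $n\ge\tilde\Omega(p\log^2(1/\delta)/\varepsilon^2)$ and $\gamma^2T_p/d\le c$,*
$$\mathcal E(\hat w)\le\tilde O(p/n)+C\gamma^2T_p/d$$
*with probability at least $1-\beta-C/n$. The hidden factors are powers of $\log n$.*

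### 4.3 Lower bound for arbitrary estimators

We next show that no other use of the two samples does better. This includes full finetuning and joint training.

**Theorem 4.5** (private transfer lower bound). *Let $0\le\delta\le\varepsilon/\log(e/\varepsilon)$ and $s_k\ge\min\{1,r(k)\}$. For every integer $d'$ with $k\le d'\le d$,*
$$\mathcal R^*(\Sigma)\ge c\min\Big\{1,\ \min_{k\le p\le d'}\Big[r(p)+\min\{\omega,1/d'\}\,(T_p-T_{d'})\Big]\Big\}.$$

*Proof sketch.* We perturb one column of $B$ independently along many eigendirections of $\Sigma$, at a scale that the public data cannot resolve. If the estimator beats this scale on a coordinate, integration by parts shows that it correlates with the private sample on that coordinate. A tracing argument shows that such correlation on $\ell$ coordinates forces risk of order $\min\{1,r(\ell)\}$. Each remaining coordinate contributes its eigenvalue times the squared scale. The full proof is in Appendix B.4.

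**Discussion.** Some condition like the one on $s_k$ is necessary, since the zero predictor beats $r(k)$ when $\Sigma$ is tiny. The proof also covers the setting of [2, Theorem 5.5], in which $\Sigma=I_d$ and the learner receives only a fixed $\hat B$ with $\sin\theta\le\gamma\le1$. There it gives the bound $c\min\{1,r(d),r(k)+\gamma^2\}$ against all private algorithms.

### 4.4 The minimax rate

Let $\Phi=\min_{k\le p\le d}\{r(p)+\omega T_p\}$. For diverse tasks this is the quantity (2), up to constants.

**Corollary 4.6** (general covariance). *Suppose $e^{-cn\varepsilon}\le\delta\le\varepsilon/\log(e/\varepsilon)$, $s_k\ge r(k)$, $\Phi\le c$ and $d\omega\le c$. Then*
$$\mathcal R^*(\Sigma)\asymp\Phi,$$
*and Algorithm 1 with the directions of Lemma 4.2 attains this rate. The hypothesis $d\omega\le c$ may be replaced by the two weaker conditions $n_1\nu\ge C\sqrt{dt}$ and $\omega T_{\lfloor1/\omega\rfloor}\le\Phi/2$.*

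For example, let $s_i\asymp d\,i^{-a}$ with $a>1$, so that public and private inputs have comparable total variance. Write $\gamma^2=d\omega$. Since $\omega T_p\asymp\gamma^2p^{1-a}$ for $p\le d/2$, optimizing over $p$ gives, with constants depending on $a$,
$$\Phi\asymp\min\Big\{r(d),\ \ r(k)+\gamma^{2/a}n^{-\frac{a-1}{a}}+\gamma^{\frac4{a+1}}(n\varepsilon)^{-\frac{2(a-1)}{a+1}}\Big\}.$$
The floor $\gamma^2$ in (1) is replaced by terms that decay with $n$ at a dimension-free rate.

**Corollary 4.7** (no covariate shift). *For all sample sizes and all $0\le\delta\le\varepsilon/\log(e/\varepsilon)$,*
$$\mathcal R^*(I_d)\asymp\min\Big\{1,\ \ \frac dn+\frac{d^2}{n^2\varepsilon^2},\ \ \frac kn+\frac{k^2}{n^2\varepsilon^2}+\frac{d}{n_1\nu}+\frac{td}{(n_1\nu)^2}\Big\}.$$

Under covariate shift, choosing between the two baselines is no longer enough.

**Proposition 4.8** (separation). *Let $\delta$ be as in Corollary 4.6, and let $\gamma^2=d\omega\le c$. Suppose $r(k)\le\gamma^4$ and $r(d)\ge\gamma^2$, as holds when $r(k)=\gamma^4$ and $d\ge k/\gamma^2$. Take $s_i=d/(3k)$ for $i\le3k$ and $s_i=\gamma^2$ for $3k<i\le d$, so that $\operatorname{tr}\Sigma\asymp d$. Then:*

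1. *Algorithm 1 achieves risk $O(\gamma^4)$.*
2. *Every algorithm, private or not, whose output lies in a $k$-dimensional subspace chosen from the public data has risk $\Omega(\gamma^2)$.*
3. *Every $(\varepsilon,\delta)$-DP algorithm that ignores the public data has risk $\Omega(\gamma^2)$.*

## 5 Discussion and Limitations

Linear probing is minimax optimal for private transfer in this model, provided the probe may be wider than the shared representation. The private sample then repairs the public estimate in the directions where private inputs vary most, and the public sample controls the rest.

The analysis has limits. It uses Gaussian inputs, an exactly shared subspace and isotropic public covariates. For general $\Sigma$, we do not claim a matching rate outside the conditions of Corollary 4.6. Our efficient algorithm loses logarithmic factors and needs about $p/\varepsilon^2$ samples to use width $p$, whereas Algorithm 1 needs about $p/\varepsilon$.

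## Appendix A. Technical lemmas

### A.1 Standard facts

We use the following facts; see [25, 26] for the concentration bounds. Each of (F1)–(F4) holds with probability at least $1-Ce^{-u}$.

- **(F1)** If $g$ is centered Gaussian with covariance at most $I$ and $A\succeq0$, then $g^\top Ag\le2\operatorname{tr}A+3u\|A\|$. Also $\chi^2_N\ge N-2\sqrt{Nu}$.
- **(F2)** The singular values of a standard Gaussian $N\times N'$ matrix with $N\le N'$ lie within $\sqrt N+\sqrt{2u}$ of $\sqrt{N'}$.
- **(F3)** Let $E\in\mathbb R^{N\times N'}$ have independent, centered, $O(1)$-subgaussian columns. Then $\|EE^\top-\mathbb EEE^\top\|\le C(\sqrt{N'(N+u)}+N+u)$. For a fixed orthogonal projector $P$ of rank at most $N$, $\|EP\|\le C\sqrt{N+u}$.
- **(F4)** Over a class of sets of VC dimension $N$, empirical frequencies from $n$ samples are uniformly within $C\sqrt{(N+u)/n}$ of the true probabilities.
- **(F5)** Centered jointly Gaussian variables $U,V$ with correlation $\varrho$ satisfy $\mathbb E[\operatorname{sgn}U\operatorname{sgn}V]=\frac2\pi\arcsin\varrho$.

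In all proofs, coordinates refer to an eigenbasis $e_1,\dots,e_d$ of $\Sigma$.

### A.2 Random directions correct the public estimate

**Lemma A.1.** *Let $\hat B$ be an isotropic $(\gamma,\beta)$-oracle, and let $p\ge k$ and $u\ge1$ be integers. With probability at least $1-\beta-Ce^{-u}$, the span of $\hat B,g_1,\dots,g_{32(p+u)}$ contains a vector $w'$ with*
$$\|w'-w\|_\Sigma^2\le C\gamma^2\|w\|^2T_p/d.$$

*Proof.* Put $N=p+u$ and $\mathsf G=[g_1,\dots,g_{32N}]$. If $d\le32N$, the columns of $\mathsf G$ span $\mathbb R^d$ almost surely, and we take $w'=w$. Assume $d>32N$.

On the event $\tan\theta\le\gamma$, define $\xi$ by
$$w+\xi=\hat B(B^\top\hat B)^{-1}B^\top w.$$
Set $\xi=0$ off this event. Then $B^\top\xi=0$ and $\|\xi\|\le\gamma\|w\|$. The vector $\xi$ depends on $\hat B$ only through its span. By isotropy, its law is rotation invariant in $(\operatorname{span}B)^\perp$. We may therefore write $\xi=\|\xi\|\,g/\|g\|$, where $g\sim\mathcal N(0,I-BB^\top)$ is independent of $\mathsf G$. By (F1), $\|g\|^2\ge d-k-2\sqrt{du}\ge d/2$. Hence $\xi=\mu g$ with $\mu^2\le2\gamma^2\|w\|^2/d$.

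Use the subscripts hd and tl for the first $N$ coordinates and the remaining ones. By (F1) and (F2), $\|g_{\rm hd}\|^2\le5N$ and $\sigma_{\min}(\mathsf G_{\rm hd})^2\ge N$. So $z=\mathsf G_{\rm hd}^{+}g_{\rm hd}$ satisfies $\|z\|^2\le5$, and $g-\mathsf Gz$ vanishes on the first $N$ coordinates.

Given $(g,\mathsf G_{\rm hd})$, we have $\mathsf G_{\rm tl}z\sim\mathcal N(0,\|z\|^2I)$. Applying (F1) to this vector and, separately, to $g_{\rm tl}$ gives
$$\|g-\mathsf Gz\|_\Sigma^2\le C(T_N+us_{N+1})\le CT_p.$$
The last step uses $T_p-T_N\ge us_{N+1}$. Now $w'=(w+\xi)-\mu\mathsf Gz$ lies in the stated span, and $w'-w=\mu(g-\mathsf Gz)$. ∎

### A.3 Privacy and accuracy for fixed features

In this subsection the spaces $V_q$ are fixed and $u\le c_1n\varepsilon$. We choose $c_1$ small enough that $\rho_Q\le1/64$. Note that $n\ge n\varepsilon\ge1/c_1$ is large.

**Lemma A.2.** *Algorithm 1 is $(\varepsilon,e^{-n\varepsilon/2000})$-DP.*

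*Proof.* Fix neighboring datasets, and mark quantities for the second with a prime. We have $|D_q-D_q'|\le2/n$ pointwise. If (4) holds at $j+1$ for one dataset, it holds at $j$ for both. Hence $|\kappa_q-\kappa'_q|\le1$.

*One candidate.* Let $\delta_0=e^{-n\varepsilon/1000}$. We show that the two laws of a candidate can each be changed by at most $\delta_0$ in total variation so that their likelihood ratio lies in $[e^{-4\varepsilon_0},e^{4\varepsilon_0}]$.

If $\min(\kappa_q,\kappa_q')=0$, each test passes with probability at most $e^{-\varepsilon_0(n/64-1)}\le\delta_0$. Replace both laws by the point mass at $\bot$.

Otherwise (4) holds at $j=0$ for both datasets. Condition each fitting step on the common set $\{D_q\le1/4,\ D_q'\le1/4\}$. A point of the first support outside this set has $D_q>1/4-2/n$. The probability removed is therefore at most
$$\frac{e^{-\lambda(1/4-2/n)}\operatorname{vol}_q(1/4)}{e^{-\lambda/8}\operatorname{vol}_q(1/8)}\le32^{2q}e^{\varepsilon_0-n\varepsilon_0/16}\le\delta_0,$$
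and likewise for the second dataset. After conditioning, the test, fit and score contribute likelihood ratios of at most $e^{\varepsilon_0}$, $e^{2\varepsilon_0}$ and $e^{\varepsilon_0}$.

*Selection.* We follow the argument of [19]. Let $P_i,P_i'$ be the modified laws of candidate $i$, and let $\varepsilon_1=4\varepsilon_0$. Let $\pi_j(G)$ be the probability under $P_j$ of a candidate other than $\bot$ with score below $G$. Ties have probability zero. So candidate $i$ wins with value $(a,G)$ according to the measure
$$P_i(da,dG)\int_0^1\tau\prod_{j\ne i}(1-\tau\pi_j(G))\,d\tau.$$
Since $\pi_j'\le e^{\varepsilon_1}\pi_j$,
$$\int_0^1\tau\prod_{j\ne i}(1-\tau\pi'_j)\,d\tau\ \ge\int_0^{e^{-\varepsilon_1}}\tau\prod_{j\ne i}(1-\tau e^{\varepsilon_1}\pi_j)\,d\tau=e^{-2\varepsilon_1}\int_0^1\tau\prod_{j\ne i}(1-\tau\pi_j)\,d\tau.$$
The probability of having no winner is $\int_0^1\prod_j(1-\tau\pi_j(\infty))\,d\tau$. The same substitution bounds its ratio by $e^{\varepsilon_1}$. Thus the modified output laws have ratio at most $e^{3\varepsilon_1}=e^\varepsilon$.

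There are at most $2e^uQ\le2e^{2c_1n\varepsilon}$ candidates. Undoing the modifications costs an additive $2(1+e^\varepsilon)e^{2c_1n\varepsilon}\delta_0\le e^{-n\varepsilon/2000}$. ∎

**Lemma A.3.** *Let $b_q=\min_{a\in V_q}\|a-w\|_\Sigma$. For each fixed width $q$, with probability at least $1-Ce^{-u}$,*
$$\mathcal E(\hat w)\le C\big(b_q^2+\sigma^2r(q+u)\big).$$

*Proof.* Steps 1–3 apply to all widths simultaneously.

*Step 1: $D_q$ measures distance.* Let $w_q$ be the $\Sigma$-orthogonal projection of $w$ onto $V_q$. For $a\in V_q$ put
$$\sigma_q^2=\sigma^2+b_q^2,\qquad \Delta_q(a)=\|a-w_q\|_\Sigma/\sigma_q,\qquad f(z)=\tfrac2\pi\arctan z.$$
The residual $y-x^\top w_q$ has variance $\sigma_q^2$ and is independent of $(x^\top v)_{v\in V_q}$. The largest correlation of $y-x^\top a$ with such a feature is therefore $\Delta_q/\sqrt{1+\Delta_q^2}$. By (F5), $\max_{v\in V_q}\mathbb EF(a,v)=f(\Delta_q(a))$.

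Each summand of $F$ is a signed sum of four indicators of intersections of two halfspaces, in dimension at most $2q+1$. These sets have VC dimension $O(q)$. Apply (F4) with $q+u$ in place of $u$, and sum the failure probabilities over widths. With probability $1-Ce^{-u}$,
$$|D_q(a)-f(\Delta_q(a))|\le\rho_q\quad\text{for all widths } q \text{ and all } a\in V_q. \tag{6}$$
Assume (6) from now on. We use that $f(z)\le z$ and $f(1)=1/2$. By concavity, $f(z)\ge z/2$ on $[0,1]$ and $f(z)\ge z/4$ on $[0,3]$.

*Step 2: the tests pass.* For $0\le j\le n/32$, (6) gives
$$\{\Delta_q\le1/32\}\subseteq\{D_q\le1/8-2j/n\}\subseteq\{D_q\le1/4+2j/n\}\subseteq\{\Delta_q\le1\}.$$
The first and last sets are ellipsoids with volume ratio at most $32^{2q}$. So $\kappa_q\ge n/32$, and each test fails with probability at most $e^{-n\varepsilon_0/64}\le e^{-q-2u}$.

*Step 3: the fits are accurate.* The support of the fitting density contains $\{\Delta_q\le\rho_q\}$ and lies in $\{\Delta_q\le3\}$. On the former set $D_q\le2\rho_q$. On the part of the support where $i\rho_q<\Delta_q\le(i+1)\rho_q$, we have $D_q\ge(i/4-1)\rho_q$. Since $\lambda\rho_q\ge K(q+u)/24$, comparing volumes gives
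$$\Pr[\Delta_q(a)>24\rho_q]\le\sum_{i\ge24}(i+1)^{2q}e^{-\lambda\rho_q(i/4-3)}\le e^{-q-2u}$$
for large $K$. The noise in a score exceeds $\rho_q$ in absolute value with probability $e^{-\lambda\rho_q}\le e^{-q-2u}$.

Take a union bound over all candidates. With probability $1-Ce^{-u}$, every candidate passes its test, has $\Delta_q(a)\le24\rho_q$, and has score noise at most $\rho_q$ in absolute value.

*Step 4: the winner is accurate.* Now let $q$ be the width in the statement. All candidates of a given width are dropped with probability $\int_0^1(1-\tau)^{\lceil e^u\rceil}d\tau\le e^{-u}$. So we may assume that a candidate of width $q$ and one of width $Q$ are retained.

By (6), a candidate $a$ of any width $q_0$, with score $G$, satisfies
$$G\le\max_{q'\ge q_0}\Delta_{q'}(a)+4\rho_{q_0},\qquad f(\Delta_{q'}(a))\le G+2(\rho_{q'}-\rho_{q_0})\ \text{ for all } q'\ge q_0. \tag{7}$$
Let the winner $\hat w$ have width $\hat q$ and score $\hat G$, and set $\bar q=\max(q,\hat q)$. The retained candidate of width $Q$ gives $\hat G\le28\rho_Q$. Then $f(\Delta_{\bar q}(\hat w))\le30\rho_Q\le1/2$. Since $\rho_{\bar q}-\rho_{\hat q}\le\rho_q$, (7) yields
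$$\Delta_{\bar q}(\hat w)\le\min\{1,\ 2\hat G+4\rho_q\}.$$
By Pythagoras and nestedness,
$$\mathcal E(\hat w)=b_{\bar q}^2+\sigma_{\bar q}^2\Delta_{\bar q}(\hat w)^2\le b_q^2+\sigma_q^2\Delta_{\bar q}(\hat w)^2.$$

If $b_q\ge\sigma$, this is at most $3b_q^2$. Otherwise $\sigma_q\le2\sigma$. A retained candidate $a$ of width $q$ then satisfies, for all $q'\ge q$,
$$\|a-w_{q'}\|_\Sigma\le\|a-w_q\|_\Sigma+\|w_q-w_{q'}\|_\Sigma\le48\sigma\rho_q+b_q.$$
By (7), $\hat G\le52\rho_q+b_q/\sigma$. Hence $\mathcal E(\hat w)\le C(b_q^2+\sigma^2\rho_q^2)$. Finally, $\rho_q^2\le2K^2r(q+u)$. ∎

### A.4 The price of improving on the public data

For $J\subseteq[d]$ and $h>0$, let $\xi\in\mathbb R^J$ have independent coordinates with density $h^{-1}\cos^2(\pi z/(2h))$ on $[-h,h]$. This density has Fisher information $\pi^2/h^2$. We regard $\xi$ as a vector in $\mathbb R^d$ supported on $J$.

**Lemma A.4.** *Let $\sigma=1$, $\delta\le\varepsilon/\log(e/\varepsilon)$, and $w=w_0+\xi$ with $w_0$ fixed. Suppose the public data have a positive density that is continuously differentiable in $\xi$. Let $S_i$ be the derivative in $\xi_i$ of the log joint density of $\xi$ and the public data, and suppose $\mathbb ES_i^2\le A/h^2$ for all $i\in J$.*

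*If an $(\varepsilon,\delta)$-DP algorithm has $\Pr[\mathcal E(\hat w)<R]\ge1/2$, then for some $L\subseteq J$,*
$$R\ge c_A\Big(\min\{1,r(|L|)\}+h^2\sum_{i\in J\setminus L}s_i\Big),$$
*where $c_A>0$ depends only on $A$.*

*Proof. Step 1: integration by parts.* Let $\psi$ be the Euclidean projection of $\mathbb R^J$ onto the ball of radius $\sqrt R$. It is Lipschitz. Its Jacobian is positive semidefinite almost everywhere and equals $I$ inside the ball. Define
$$\phi=\psi\big((\sqrt{s_i}\,(\hat w_i-w_i))_{i\in J}\big),\qquad z_l=\eta_l\Sigma^{-1/2}x_l.$$
The derivative in $\xi_i$ of the log joint density of $\xi$ and both samples is $S_i+\sqrt{s_i}\sum_lz_{l,i}$.

Integrate by parts in $\xi_i$, holding the data and the algorithm's coins fixed. There is no boundary term, because the prior vanishes at $\pm h$. Fubini's theorem applies because $\phi$ and its derivatives are bounded and the scores are square integrable. We obtain
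$$\mathbb E\Big[\phi_i\Big(\frac{S_i}{\sqrt{s_i}}+\sum_lz_{l,i}\Big)\Big]=\mathbb E[\partial_i\psi_i]\ge\Pr[\mathcal E(\hat w)<R]\ge\frac12.$$

Let $L=\{i\in J:\mathbb E\phi_i^2\le h^2s_i/(16A)\}$, which is a deterministic set, and let $\ell=|L|$. Since $\|\phi\|^2\le R$,
$$R\ge\frac{h^2}{16A}\sum_{i\in J\setminus L}s_i. \tag{8}$$
If $\ell=0$ we are done. For $i\in L$, Cauchy–Schwarz gives $|\mathbb E\phi_iS_i|/\sqrt{s_i}\le1/4$. Put $Y_l=\langle\phi_L,z_{l,L}\rangle/\sqrt R$. Summing over $i\in L$,
$$\frac\ell4\le\sqrt R\,\sum_{l=1}^n\mathbb EY_l. \tag{9}$$

*Step 2: the sampling term.* We have $\sum_l\mathbb EY_l\le\mathbb E\|\sum_lz_{l,L}\|\le\sqrt{n\ell}$. So $R\ge\ell/(16n)$.

*Step 3: the privacy term.* Let $M=4\log(e/\varepsilon)$, and let $[\cdot]_M$ denote clipping to $[-M,M]$. Define $Y_l'$ like $Y_l$, with the same $z_l$, but run the algorithm with row $l$ replaced by a fresh sample. That output and $\xi$ are jointly independent of $z_l$. So $Y_l'$ is symmetric and $\mathbb E|Y'_l|\le1$.

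Condition on $\xi$ and all the data, and apply privacy to the positive and negative parts of $[Y_l]_M$. Averaging gives
$$\mathbb E[Y_l]_M\le\tfrac12(e^\varepsilon-e^{-\varepsilon})+2\delta M\le10\varepsilon.$$

It remains to bound the part removed by clipping, using $Y_l\le[Y_l]_M+(Y_l-M)_+$. Let $\mathcal V$ be a $1/2$-net of the unit sphere of $\mathbb R^L$, with $|\mathcal V|\le5^\ell$. The unit ball lies in the convex hull of $2\mathcal V$. By convexity,
$$\sum_l(Y_l-M)_+\le\max_{v\in\mathcal V}\sum_l\big(2\langle v,z_{l,L}\rangle-M\big)_+.$$
For a fixed unit vector $v$, the variable $\langle v,z_{l,L}\rangle$ is a product of two independent standard normals. Hence
$$\mathbb E\exp\big(\tfrac14(2\langle v,z_{l,L}\rangle-M)_+\big)\le1+e^{-M/4}(3/4)^{-1/2}\le1+2e^{-M/4}.$$
By independence over $l$ and Jensen's inequality, the expected maximum is at most
$$4\big(\ell\log5+2ne^{-M/4}\big)\le7\ell+3n\varepsilon.$$
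Now (9) gives $\ell/4\le\sqrt R\,(13n\varepsilon+7\ell)$, so $R\ge c\min\{1,\ell^2/(n\varepsilon)^2\}$. Combining this with Step 2 and (8) proves the lemma. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Assume $k<d$, since otherwise there is nothing to prove. Write $\Lambda=n_1\nu$ and $\zeta=\sqrt{(d+u)(t+u)}$. By hypothesis, $\zeta/\Lambda$ is at most a small constant. All bounds below hold together with probability $1-Ce^{-u}$.

Decompose $Z=BH+B_\perp W$. The matrix $X_jB_\perp$ is independent of $(X_jB,y_j)$. So $W$ is a standard Gaussian $(d-k)\times t$ matrix, independent of $H$. Its rotation invariance gives isotropy.

*The signal.* Let $v_j=1+\|\alpha_j\|^2\le2$. Conditioning on $y_j$ shows that column $j$ of $H$ has the law of
$$\chi_m\,\alpha_j/\sqrt{v_j}+\mathcal N(0,\ I_k-\alpha_j\alpha_j^\top/v_j).$$
Here the two summands are independent, and $\chi_m$ is a chi variable with $m$ degrees of freedom. Therefore
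$$\mathbb EHH^\top=tI+\Gamma,\qquad \Gamma=(m-1)\sum_j\alpha_j\alpha_j^\top/v_j\succeq(\Lambda/4)I.$$

Let $\bar H=\mathbb EH$ and $E=H-\bar H$. Then $\bar H\bar H^\top\preceq\frac m{m-1}\Gamma\preceq2\Gamma$. The centered chi variable is $O(1)$-subgaussian, so (F3) applies to $E$. Let $P$ project onto the row space of $\bar H$. For a unit vector $a$,
$$2|a^\top\bar HE^\top a|\le\tfrac14\|\bar H^\top a\|^2+4\|EP\|^2\le\tfrac12a^\top\Gamma a+C(k+u).$$
Using (F3) for $EE^\top$, and $k\le\min(d,t)$, we get
$$\varsigma^2:=\sigma_k(H)^2\ge t+\Lambda/8-C\zeta\ge t+\Lambda/10.$$

*Case $t\le d$.* By (F3) and (F2), $\|W^\top W-(d-k)I\|\le C\zeta$ and $\|W\|^2\le C(d+u)$. Every vector in $\operatorname{span}\hat B$ is a multiple of $Za$, for a unit vector $a$ in the top $k$ right singular space of $Z$. Since $Z^\top Z=H^\top H+W^\top W$, Weyl's inequality gives $\|Za\|^2\ge\varsigma^2+d-k-C\zeta$. Hence
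$$\|Ha\|^2=\|Za\|^2-\|Wa\|^2\ge\varsigma^2-2C\zeta\ge\Lambda/20.$$
It follows that $\tan^2\theta=\sup_a\|Wa\|^2/\|Ha\|^2\le C(d+u)/\Lambda$.

*Case $t>d$.* By (F2), $\sigma_{k+1}(Z)^2\le\|W\|^2\le t+\Lambda/20$. Let $U=\hat B_\perp^\top B$, so that $\|U\|=\sin\theta$. We have $\hat B_\perp^\top ZZ^\top=\mathsf D\hat B_\perp^\top$ for a matrix $\mathsf D$ of norm $\sigma_{k+1}(Z)^2$. Multiplying on the right by $B$ gives
$$\mathsf DU=UHH^\top+\hat B_\perp^\top B_\perp WH^\top.$$
Now multiply by $(HH^\top)^{-1}$. By independence and (F2), $\|WH^\top(HH^\top)^{-1}\|\le C\sqrt{d+u}/\varsigma$. Rearranging,
$$\sin\theta\le\frac{C\varsigma\sqrt{d+u}}{\varsigma^2-t-\Lambda/20}\le\frac{C\sqrt{(d+u)(t+\Lambda)}}\Lambda=C\sqrt{(d+u)\omega}.$$
The second inequality holds because the first fraction decreases in $\varsigma$. In this case $(d+u)\omega\le\zeta/\Lambda+\zeta^2/\Lambda^2$ is small, so $\tan\theta\le2\sin\theta$. ∎

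### B.2 Proof of Theorem 4.3

The spaces $V_q$ do not depend on the private data, so privacy follows from Lemma A.2.

Fix the minimizing $p$ in (5). Let $q$ be the power of two in $[32(p+u),64(p+u))$. The hypotheses ensure that $q$ is a width. Lemma A.1 gives $b_q^2\le C\gamma^2\|w\|^2T_p/d$. Conditionally on the spaces, Lemma A.3 then gives (5), since $r(q+u)\le Cr(p+u)$.

For the pure variant, omit the test and replace the fitting support by the fixed ball $\{a\in V_q:\|a\|\le2\}$. Each candidate is then $(3\varepsilon_0,0)$-DP, and the selection argument of Lemma A.2 has no additive loss. Here $\|w_q\|\le1$ and $1\le\sigma_q\le\sqrt2$. So the ball contains $\{\Delta_q\le\rho_q\}$ and lies in $\{\Delta_q\le3\}$. These are the only properties of the support used in Lemma A.3. ∎

### B.3 Proof of Proposition 4.4

We use the algorithm ISSP of Brown et al. [27], which has the following guarantee. Let $0<\varepsilon<1$ and $0<\delta\le\varepsilon/10$, and fix thresholds $L_0,R_0$. ISSP is $(\varepsilon,\delta)$-DP and runs in polynomial time. Suppose that $L_0\le c\varepsilon^2/\log^2(1/\delta)$, the design $X$ has full column rank, all leverage scores are at most $L_0$, and all least squares residuals are at most $R_0$ in absolute value. Then ISSP returns the least squares solution plus centered Gaussian noise with covariance
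$$O\big(L_0R_0^2\log(1/\delta)/\varepsilon^2\big)\,(X^\top X)^{-1}.$$

*Candidates.* Divide half of the private sample evenly among the powers of two $q\le n$. On part $q$, run ISSP with the features of $V_q$, taking $L_0=\tilde O(q/n)$ and $R_0=C\sqrt{\log n}$. Replace a failure by $0$. Call the outputs $a_1,a_2,\dots$, and put $\Delta_i=\|a_i-w\|_\Sigma$.

Apply Lemma A.1 with $u=\lceil\log n\rceil$. For some fixed $q=O(p+\log n)$, it gives $b_q^2\le C\gamma^2T_p/d\le1$. Given $V_q$, the projected data follow an exact Gaussian linear model with noise variance $1+b_q^2\le2$. By (F1) and (F2), with probability $1-C/n$ both thresholds are respected and the empirical covariance is within a factor of two of its mean. The least squares error and the added noise therefore give
$$\Delta_*^2:=\min_i\Delta_i^2\le b_q^2+\tilde O\Big(\frac pn+\frac{p^2\log(1/\delta)}{n^2\varepsilon^2}\Big)\le C\gamma^2T_p/d+\tilde O(p/n).$$
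By the hypotheses, this is at most a small constant. Let $a_*$ be a candidate attaining $\Delta_*$.

*Selection.* On the other half of the sample, run the exponential mechanism to minimize the score $\max_jF(a_i,a_j-a_i)$. Each row is used by only one mechanism, so the whole procedure is $(\varepsilon,\delta)$-DP.

By (F5), the population score of $a_*$ is at most $\Delta_*$. If $\Delta_i>3\Delta_*$, the $\Sigma$-cosine between $a_*-a_i$ and $w-a_i$ is at least $(\Delta_i-\Delta_*)/(\Delta_i+\Delta_*)\ge1/2$. The population score of $a_i$ is then at least $\Delta_i/(\pi\sqrt{1+\Delta_i^2})$.

There are $O(\log n)$ candidates. By Hoeffding's inequality and the utility bound for the exponential mechanism, with probability $1-C/n$ the winner has population score at most
$$\Delta_*+\tilde O\big(n^{-1/2}+(n\varepsilon)^{-1}\big)=\Delta_*+\tilde O(n^{-1/2}).$$
This is at most a small constant. Hence the winner has $\Delta_i\le C\Delta_*+\tilde O(n^{-1/2})$. ∎

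### B.4 Proof of Theorem 4.5

Suppose an algorithm achieves risk $R$. It then succeeds with probability at least $1/2$ under any prior on admissible instances. We apply Lemma A.4 to two priors.

*First prior: the subspace is known.* Let $B=[e_1,\dots,e_k]$, and let the public tasks cycle through its columns. Each column appears at least $t/(2k)$ times, so (3) holds. Take $J=[k]$, $h^2=1/k$ and $w=\xi$. The public data do not depend on $\xi$, so $A=\pi^2$ is valid. Considering $|L|\ge k/2$ and $|L|<k/2$ separately gives
$$R\ge c\min\{1,r(k),s_k\}=c\min\{1,r(k)\}. \tag{10}$$

*Second prior: one column is uncertain.* Take
$$J=\{k+1,\dots,d'\},\qquad h^2=\tfrac14\min\{\omega,1/d'\},\qquad w=\tfrac12e_k+\xi,$$
and $B=[e_1,\dots,e_{k-1},w/\|w\|]$. Then $1/4\le\|w\|^2\le1/2$.

Assign $\lceil t\nu\rceil$ public tasks to each of $e_1,\dots,e_{k-1}$. This leaves $t'=t-(k-1)\lceil t\nu\rceil$ tasks. If $t\ge4k$, then $t'\ge t/2$. If $t<4k$, then $t'=t-k+1\ge t/k$. In both cases $t\nu/t'\le1/2$.

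Give the remaining tasks the parameters $\pm aw$, with independent uniform signs and $a^2=4t\nu/t'$. These have norm at most one. The matrix $\sum_j\alpha_j\alpha_j^\top$ is diagonal with entries at least $t\nu$. So (3) holds for every $\xi$ and every choice of signs.

*Information in one public task.* Consider $m$ samples $(X,y)$ with parameter $\pm\vartheta$, and integrate out the sign. The score for $\vartheta$ in a unit direction $v$ is
$$(y^\top Xv)\tanh(y^\top X\vartheta)-(Xv)^\top X\vartheta. \tag{11}$$
This is the conditional expectation, given $(X,y)$, of the score with the sign revealed. Its second moment is therefore at most $m$.

Now suppose $m\|\vartheta\|^2\le1$. For unit vectors $v,v'$,
$$\|(Xv)^\top Xv'\|_{L^4}\le Cm,\qquad \|y^\top Xv\|_{L^4}\le C(\sqrt m+m\|\vartheta\|)\le C\sqrt m.$$
Using $|\tanh z|\le|z|$ and Cauchy–Schwarz, the $L^2$ norm of (11) is at most $Cm\|\vartheta\|$. So for every $\vartheta$, the information is at most $C\min\{m,m^2\|\vartheta\|^2\}$.

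*Information in the public sample.* Write $\Lambda=n_1\nu$ and take $\vartheta=aw$. The information about each $\xi_i$ is at most
$$Ct'a^2\min\{m,m^2a^2\}\le C\min\{\Lambda,\Lambda^2/t'\}.$$
We check that this is at most $C/h^2$. Note that $1/\omega\ge\frac12\min\{\Lambda,\Lambda^2/t\}$.

- If $t\ge4k$, then $t'\ge t/2$, and the bound is at most $C/\omega$.
- If $\Lambda\ge t$, then $\Lambda\le2/\omega$.
- Otherwise $\Lambda<t<4k\le4d'$.

Adding the information of the prior, Lemma A.4 applies with an absolute constant $A$. Write $\ell=|L|$. Since the $s_i$ are nonincreasing,
$$R\ge c\big(\min\{1,r(\ell)\}+h^2(T_{k+\ell}-T_{d'})\big).$$
Combine this with (10), use $r(k+\ell)\le2r(k)+2r(\ell)$, and set $p=k+\ell$. This proves the theorem. ∎

For the remark following Theorem 4.5, take $\hat B=[e_1,\dots,e_k]$ and remove the public sample. In the second prior use $d'=d$ and $h^2=\gamma^2/(4d)$, so that $\sin\theta\le2\|\xi\|\le\gamma$. Separating $p\le d/2$ from $p>d/2$ gives the stated bound.

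### B.5 Proofs of Corollaries 4.6 and 4.7

Take $u$ to be a large absolute constant, so that the total failure probability is at most $1/2$.

*Corollary 4.6.* The condition $d\omega\le c$ implies $n_1\nu\ge C\sqrt{dt}$ and $T_{\lfloor1/\omega\rfloor}=0$. So it suffices to work under the weaker conditions.

Lemma 4.2 gives $\gamma^2\le Cd\omega$. Since $\Phi$ is small, its minimizer $p$ is at most a small multiple of $n\varepsilon$. Theorem 4.3 then gives risk $C\Phi$.

For the lower bound take $d'=\min\{d,\lfloor1/\omega\rfloor\}$. This is at least $k$, because $n_1\nu\ge C\sqrt{dt}$ and $k\le\min(d,t)$ imply $k\omega\le1$. Theorem 4.5 gives $\mathcal R^*\ge c(\Phi-\omega T_{d'})\ge c\Phi/2$. ∎

*Corollary 4.7.* Apply Theorem 4.5 with $d'=d$. If $p>d/2$, the bracketed expression is at least $r(d)/4$. Otherwise it is at least $r(k)+\frac12\min\{d\omega,1\}$. This proves the lower bound.

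If the claimed rate is at least a small constant, output $0$. Otherwise use the pure variant of Algorithm 1. When $r(d)$ is the minimum, apply Lemma A.3 to the width $q\in[d,2d)$, for which $V_q=\mathbb R^d$ and $b_q=0$. When $r(k)+d\omega$ is the minimum, apply Lemma 4.2 and Theorem 4.3 with $p=k$. ∎

### B.6 Proof of Proposition 4.8

The hypotheses give $(d/k)^2\ge r(d)/r(k)\ge\gamma^{-2}$, so $d\ge3k$.

*Part 1.* Apply Lemma 4.2 and Theorem 4.3 with $p=3k$. We have $r(3k)\le9\gamma^4$ and $\omega T_{3k}\le\omega d\gamma^2=\gamma^4$.

*Part 2.* Use the second prior of Appendix B.4 with $d'=3k$. Then $|J|=2k$, $h^2=\omega/4$, and $s_i=s_1$ on $J$. Project the publicly chosen subspace onto the coordinates in $J$. Let $\Pi$ be the projector onto the orthogonal complement of its image in $\mathbb R^J$. Then $\operatorname{tr}\Pi\ge k$ and $\Pi\hat w_J=0$. So $\mathcal E(\hat w)<R$ implies $s_1\|\Pi\xi\|^2<R$.

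With $\psi$ and $S=(S_i)_{i\in J}$ as in Lemma A.4, set $\phi=\psi(-\sqrt{s_1}\,\Pi\xi)$. This does not involve the private sample. Integrating by parts with the public data and the algorithm's coins fixed,
$$\frac{k\sqrt{s_1}}2\le\sqrt{s_1}\,\mathbb E\operatorname{tr}(\nabla\psi\,\Pi)=\mathbb E\langle\phi,S\rangle\le\sqrt{2kAR/h^2}.$$
Hence $R\ge ks_1h^2/(8A)\ge c\,d\omega=c\gamma^2$.

*Part 3.* Every $w$ in the unit ball belongs to some admissible instance. Apply Lemma A.4 with no public data, $J=[d]$, $h^2=1/d$ and $w_0=0$. Every eigenvalue is at least $\gamma^2$. Considering $|L|\ge d/2$ and $|L|<d/2$ separately gives $R\ge c\min\{1,r(d),\gamma^2\}=c\gamma^2$. ∎
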